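\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amssymb,mathtools,amsthm,mdframed}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\vket}[1]{|#1\rangle\!\rangle}
\newcommand{\vbra}[1]{\langle\!\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
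\newcommand{\dis}{\mathrm{dis}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\esamp}{\ve_{\mathrm{samp}}}
\newcommand{\epur}{\ve_{\mathrm{pur}}}

\title{\textbf{The optimal error of quantum correlated sampling\\ in trace distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the best dimension-independent error for the following task.

\medskip
\noindent $\mathcal S$: Alice has a description of a state $\rho$ and Bob has a description of a state $\sigma$, at trace distance at most $\delta$. With shared entanglement and no communication, they output registers in the states $\rho$ and $\overline\sigma$. For every projective measurement $M$ that commutes with $\rho$, the outcome of $M$ on Alice's register should equal the outcome of $\overline M$ on Bob's.
\medskip

For probability distributions this is correlated sampling, and the optimal probability of disagreement is $\Theta(\delta)$. For quantum states, Anshu, Jain, Mukhopadhyay, Shayeghi and Yao [2014] obtained $O(\sqrt\delta)$. We show that the optimum is $\Theta(\delta\log(1/\delta))$ as $\delta\to0$. The main tool is a sharp inequality: the largest possible total variation distance between the Nussbaum--Szko{\l}a distributions of $\rho$ and $\sigma$ is $c_*\delta\ln(1/\delta)+O(\delta)$, where $c_*=0.461\ldots$

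Our second result concerns the version of Dinur, Steurer and Vidick, applied to the canonical purifications of $\rho$ and $\sigma$. Here the known bound on the infidelity was also $O(\sqrt\delta)$. We show that the best dimension-independent infidelity is $\Theta(\delta^{2/3})$. The two quantum versions of correlated sampling therefore have different optimal errors, and neither attains the classical one.
\end{abstract}

\section{Introduction}

\emph{Correlated sampling} lets two parties who hold nearby distributions draw the same sample without talking to each other. If the total variation distance is at most $\delta$, they can disagree with probability at most $2\delta/(1+\delta)$ \cite{Bro97,KT02,Hol07}, and with shared randomness this is optimal \cite{BGH}. Anshu, Jain, Mukhopadhyay, Shayeghi and Yao \cite[Theorem 5.1]{AJMSY} gave a quantum analogue, with error $O(\sqrt\delta)$ for states at trace distance $\delta$. We ask whether the square root is the real price of non-commutativity, or whether the linear bound can be restored. The task is the following; notation is collected in Section~\ref{sec:prelim}.

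\bigskip
\noindent $\mathcal S$: Alice has a description of a state $\rho$ on $\C^N$, and Bob has a description of a state $\sigma$ on $\C^N$. They share entanglement and do not communicate. They output registers $A$ and $B$ such that:
\begin{enumerate}
\item The marginal on $A$ is $\rho$, and the marginal on $B$ is the complex conjugate $\overline\sigma$.
\item For every projective measurement $M$ that commutes with $\rho$, the outcomes of $M$ on $A$ and $\overline M$ on $B$ differ with probability at most $\ve$.
\end{enumerate}

Diagonal inputs give the classical task. The measurements in item 2 are exactly those on which perfect agreement is possible when $\rho=\sigma$. Remark~\ref{rem:task} explains this and compares $\mathcal S$ with the wording of \cite{AJMSY}.

Let $\esamp(\delta)$ be the best error that can be guaranteed in every dimension under the promise $\frac12\norm{\rho-\sigma}_1\le\delta$. We prove (Theorem~\ref{thm:samp}) that, as $\delta\to0$,
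\[ \esamp(\delta)=\Theta\big(\delta\log(1/\delta)\big). \]
The lower bound holds for an arbitrary finite-dimensional shared state, and even when the protocol is designed for the given $\delta$.

The quantity that governs the task is
\[ \Delta(\rho,\sigma)\defeq\frac12\sum_{i,j}|a_i-b_j|\,|\langle a_i|b_j\rangle|^2, \]
where $\rho=\sum_ia_i\kb{a_i}$ and $\sigma=\sum_jb_j\kb{b_j}$. It is the total variation distance between the Nussbaum--Szko{\l}a distributions of the two states \cite{NS09}. The analysis in \cite{AJMSY} already bounds the error of their protocol by $3\Delta$. We prove a converse for every pair of inputs: a protocol with small error on equal inputs has error at least about $\Delta(\rho,\sigma)$ on $(\rho,\sigma)$ (Theorem~\ref{thm:pointwise}). We then find the largest value of $\Delta$, including its leading constant (Theorem~\ref{thm:ineq}):
\[ \sup_{\frac12\norm{\rho-\sigma}_1\le\delta}\Delta(\rho,\sigma)=c_*\,\delta\ln\frac1\delta+O(\delta),\qquad c_*\defeq\frac2\pi\max_{\theta>0}\frac{1-\cos\theta}{\theta}=0.461\ldots \]
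The supremum is over all dimensions. In terms of the Goemans--Williamson constant $\alpha=0.878\ldots$ \cite{GW95}, we have $c_*=4/(\pi^2\alpha)$.

The second part of the paper treats the other quantum version of correlated sampling, due to Dinur, Steurer and Vidick \cite{DSV}, in which the output is a prescribed pure state. On the same inputs it reads as follows.

\bigskip
\noindent $\mathcal S'$: With the inputs and resources of $\mathcal S$, Alice and Bob output a state whose squared fidelity with the canonical purification $\sum_i\sqrt{a_i}\ket{a_i}\ket{\overline{a_i}}$ of $\rho$ is at least $1-\ve$.
\bigskip

For the best dimension-independent error $\epur(\delta)$ of this task we prove (Theorem~\ref{thm:pur}) that
\[ \epur(\delta)=\Theta(\delta^{2/3}). \]
This lower bound already holds for commuting inputs. There is also a qualitative difference: the optimal protocol for $\mathcal S$ does not need to know $\delta$, whereas a protocol for $\mathcal S'$ must be tuned to it (Remark~\ref{rem:tuning}).

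\subsection*{Our techniques}

To bound $\Delta$, we write it as an integral of $\norm{C_z(\rho)-C_z(\sigma)}_2^2$ over the upper half plane, where $C_z$ is the Cayley transform. The operators $C_z(\rho)$ are unitary, and the \emph{square} of the $\ell_2$ distance between two unitaries is bounded \emph{linearly} by the trace-norm length of a path joining them. This is where the square root disappears. Every dyadic range of the argument of $z$ contributes $O(\delta)$, and about $\log(1/\delta)$ ranges matter. The extremal states come from a rank-one perturbation of an equally spaced spectrum.

The lower bounds face a common obstacle. A protocol for just two nearby states can have error $O(\delta)$; for $\mathcal S'$ it can simply always prepare the first purification. We therefore take a hard pair at a distance much larger than $\delta$ and place one of its two states in each of many orthogonal blocks. Changing one block moves the input by at most $\delta$. On equal inputs the error of the protocol is divided among all the blocks, so inside a typical block the protocol is nearly exact. It then suffices to prove two-state bounds for nearly exact protocols. For $\mathcal S$ we do this by reducing to maximally entangled states. For $\mathcal S'$ we show that one correlation has to satisfy two incompatible linear relations.

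\subsection*{Related work}

Dinur, Steurer and Vidick \cite[Lemma 17]{DSV} showed how to prepare a bipartite pure state from two nearby descriptions. Song's smooth sampler, in the form stated by Jain \cite[Fact 2.22]{Jai26}, improves the infidelity to $O(\norm{u-v}_2)$ for described vectors $u,v$. For canonical purifications this is $O(\sqrt\delta)$. To our knowledge, $O(\sqrt\delta)$ was the best bound for each of $\mathcal S$ and $\mathcal S'$. Our protocol for $\mathcal S$ is that of \cite{AJMSY}. Our protocol for $\mathcal S'$ is that of \cite{DSV} with smoothed thresholds, and we claim no novelty for the smoothing. The new ingredients are the trace-norm estimates and the lower bounds.

Winter \cite[Proposition 5]{Win16} showed that for every pair at distance $\delta$ there \emph{exists} a state with marginals $\rho,\overline\sigma$ and fidelity at least $1-\delta$ with the canonical purification of $\rho$. That state has error at most $2\delta$ in both tasks. The losses we find are thus due to each party's ignorance of the other's input.

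The quantity $2\Delta$ is the integrated squared distance between the spectral projections of $\rho$ and $\sigma$. A lemma of Connes \cite{Con76} bounds it by $\norm{\sqrt\rho-\sqrt\sigma}_2\norm{\sqrt\rho+\sqrt\sigma}_2=O(\sqrt\delta)$, and Theorem~\ref{thm:ineq} is the sharp trace-norm form of that lemma for matrices. Our reduction to maximally entangled states follows Slofstra and Vidick \cite{SV18} and Vidick \cite{Vid21}. Our extremal example is a finite model of Anderson's orthogonality catastrophe \cite{And67,GKM14}, where a logarithm with a $\sin^2$ coefficient is well known. Logarithmic losses and weak-type substitutes are also familiar from trace-norm perturbation theory for non-smooth functions \cite{Dav88,CPSZ19}.

\subsection*{Organization}

Section~\ref{sec:prelim} has the definitions and standard facts. Section~\ref{sec:ineq} proves the inequality for $\Delta$. Sections~\ref{sec:samp} and~\ref{sec:pur} treat $\mathcal S$ and $\mathcal S'$. Section~\ref{sec:concl} lists what remains open.

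\section{Preliminaries}\label{sec:prelim}

\subsection*{Information theory}

All implied constants are absolute. We write $\norm\cdot_1$ for the trace norm, $\norm\cdot_2$ for the Hilbert--Schmidt norm, and $\T(\rho,\sigma)\defeq\frac12\norm{\rho-\sigma}_1$. A bar denotes complex conjugation in the computational basis. For a matrix $X$ let $\vket X\defeq\sum_{u,v}X_{uv}\ket u\ket v$, so that $(E\otimes\overline F)\vket X=\vket{EXF^\dagger}$. The canonical purification of $\rho$ is $\vket{\sqrt\rho}$. The spectral projector of $\rho$ for $(\lambda,\infty)$ is $\one(\rho>\lambda)$.

Throughout, $\rho=\sum_ia_i\kb{a_i}$ and $\sigma=\sum_jb_j\kb{b_j}$ are eigen-decompositions with complete orthonormal bases, and $w_{ij}\defeq|\langle a_i|b_j\rangle|^2$. We put $\kappa\defeq\max_{\theta>0}(1-\cos\theta)/\theta=0.7246\ldots$, so that $c_*=2\kappa/\pi$. The maximum is attained at $\theta_*=2.33\ldots$

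\begin{fact}[\cite{PS70}]\label{fact:ps}
$\norm{\sqrt\rho-\sqrt\sigma}_2^2\le2\T(\rho,\sigma)$.
\end{fact}

\begin{fact}\label{fact:hs}
For every function $f$, we have $\norm{f(\rho)-f(\sigma)}_2^2=\sum_{i,j}w_{ij}|f(a_i)-f(b_j)|^2$. For $P_\lambda=\one(\rho>\lambda)$ and $Q_\lambda=\one(\sigma>\lambda)$,
\[ \int_0^1\norm{P_\lambda-Q_\lambda}_2^2\,d\lambda=2\Delta(\rho,\sigma),\qquad \int_0^1\Tr (P_\lambda Q_\lambda)\,d\lambda=1-\Delta(\rho,\sigma). \]
\end{fact}
\begin{proof}
Use $\bra{a_i}(f(\rho)-f(\sigma))\ket{b_j}=(f(a_i)-f(b_j))\langle a_i|b_j\rangle$, together with $\int_0^1P_\lambda\,d\lambda=\rho$ and $\int_0^1Q_\lambda\,d\lambda=\sigma$.
\end{proof}

\begin{fact}[Kadison--Schwarz inequality]\label{fact:ks}
If $\Lambda$ is unital and completely positive, then $\Lambda(D)^\dagger\Lambda(D)\le\Lambda(D^\dagger D)$ for every operator $D$.
\end{fact}

The next fact is a consequence of the standard description of shortest paths in the unitary group. We include a direct proof.

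\begin{fact}\label{fact:path}
Let $\Gamma_s$, $s\in[0,1]$, be a bounded measurable family of Hermitian matrices, and let $U_s$ solve $\dot U_s=\ii\Gamma_sU_s$ with $U_0=I$. Then $\norm{U_1-I}_2^2\le2\kappa\int_0^1\norm{\Gamma_s}_1\,ds$.
\end{fact}
\begin{proof}
Let $h$ be a real trigonometric polynomial with $|h'|\le1$, applied to a unitary through its eigenphases. Since $\frac d{ds}\Tr U_s^n=\ii n\Tr(U_s^n\Gamma_s)$ for all integers $n$,
\[ \frac d{ds}\Tr h(U_s)=\Tr\big(h'(U_s)\Gamma_s\big)\le\norm{\Gamma_s}_1 . \]
The Fej\'er means of the function $|\theta|$ on $[-\pi,\pi]$ are such polynomials, and they converge uniformly. Hence the eigenphases $\theta_j\in(-\pi,\pi]$ of $U_1$ satisfy $\sum_j|\theta_j|\le\int_0^1\norm{\Gamma_s}_1ds$. Finally, $|e^{\ii\theta}-1|^2=2(1-\cos\theta)\le2\kappa|\theta|$.
\end{proof}

\subsection*{Protocols without communication}

A \emph{protocol} in dimension $N$ uses a finite-dimensional shared state and shared randomness, both independent of the inputs. Alice applies a channel that depends on $\rho$ and the randomness, and Bob applies one that depends on $\sigma$ and the randomness. Their joint output, averaged over the randomness, is a state $\tau_{\rho,\sigma}$ on $\C^N\otimes\C^N$.

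When only finitely many inputs are considered, Carath\'eodory's theorem lets us take the randomness to be finitely supported. It can then be absorbed into the shared state, which can be purified. So in lower bounds we assume that the only resource is a pure state.

\begin{definition}
A protocol is a \emph{sampler} if $\tau_{\rho,\sigma}$ has marginals $\rho$ and $\overline\sigma$ for all inputs. Define
\[ \dis(\rho,\sigma)\defeq\max_M\Big(1-\sum_u\Tr\big(\tau_{\rho,\sigma}(M_u\otimes\overline{M_u})\big)\Big),\qquad \err(\rho,\sigma)\defeq1-\vbra{\sqrt\rho}\tau_{\rho,\sigma}\vket{\sqrt\rho}, \]
where $M=\{M_u\}$ ranges over projective measurements whose elements commute with $\rho$. Let
\[ \esamp(\delta)\defeq\sup_N\ \inf_{\text{samplers}}\ \sup_{\T(\rho,\sigma)\le\delta}\dis(\rho,\sigma),\qquad \epur(\delta)\defeq\sup_N\ \inf_{\text{protocols}}\ \sup_{\T(\rho,\sigma)\le\delta}\err(\rho,\sigma). \]
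\end{definition}

\begin{remark}\label{rem:task}
Suppose that $\tau$ has first marginal $\rho$, and that $M$ and $\overline M$ agree on $\tau$ with certainty. Then $(M_u\otimes I)\tau=(I\otimes\overline{M_u})\tau$. Tracing out the second register shows that $M_u\rho$ is Hermitian, so $M_u$ commutes with $\rho$. Conversely, all such measurements agree with certainty on $\vket{\sqrt\rho}$.

Theorem 5.1 of \cite{AJMSY} is worded with auxiliary output registers and with measurements in the support of Alice's whole output. For their protocol, every $M$ that commutes with $\rho$ preserves this support. We test only the registers that carry the two states, because if the auxiliary registers could be chosen freely, Alice could output a local purification and leave nothing to test. We also write out the conjugation on Bob's side, which a maximally entangled state requires. Our lower bounds refer to this formulation.
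\end{remark}

Both of our protocols use the rejection sampling of \cite{AJMSY,DSV}, in the following form. The parties share many copies of $\vket\Omega/\norm\Omega_2$, for some operator $\Omega$. Alice and Bob have partial isometries $K$ and $K'$ with values in $\C^N$, which may depend on a shared random label drawn afresh for each copy. Put $P=K^\dagger K$ and $Q=K'^\dagger K'$. Alice measures $\{P,I-P\}$ on successive copies and applies $K$ to the first one with outcome $P$. Bob does the same with $\overline Q$ and $\overline{K'}$.

\begin{fact}[cf.\ {\cite[Section 5]{AJMSY}}]\label{fact:reject}
Let $X=K\Omega K'^\dagger$. With expectations taken over the label, the output satisfies
\[ \tau\ \ge\ \frac{\E\,\vket X\vbra X}{\E\norm X_2^2+\E\norm{P\Omega-\Omega Q}_2^2}. \]
\end{fact}
\begin{proof}
Consider the first copy on which at least one party succeeds. Up to the factor $\norm\Omega_2^{-2}$, the numerator is the unnormalized output of a copy on which both succeed. Since $\Tr(\Omega^\dagger P\Omega Q)=\norm X_2^2$, the denominator equals $\E(\norm{P\Omega}_2^2+\norm{\Omega Q}_2^2-\norm X_2^2)$. Up to the same factor, this is the probability that at least one party succeeds on a given copy. The remaining outcomes contribute a positive operator.
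\end{proof}

In our applications the success probability per copy is bounded below uniformly in the inputs. We can therefore stop after finitely many copies, and let a party who has not succeeded prepare $\rho$ or $\overline\sigma$ locally. This changes $\tau$ arbitrarily little, uniformly in the inputs. So does a subsequent truncation of $\Omega$ to finite dimension.

Both lower bounds use the following inputs.

\begin{fact}\label{fact:blocks}
Given states $\omega_0,\omega_1$ and $x\in\{0,1\}^k$, let $\rho_x\defeq\frac1k\bigoplus_{\ell=1}^k\omega_{x_\ell}$. Suppose that $g(x,\ell)\ge0$ and $\sum_\ell g(x,\ell)\le G$ for all $x$. Then there are an index $\ell$ and strings $x,y$ that differ only at $\ell$, with $x_\ell=1$, such that
\[ g(x,\ell)+g(y,\ell)\le2G/k\qquad\text{and}\qquad\T(\rho_x,\rho_y)=\T(\omega_0,\omega_1)/k. \]
\end{fact}
\begin{proof}
Average over a uniformly random edge of the cube $\{0,1\}^k$.
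\end{proof}

\section{A sharp trace distance inequality}\label{sec:ineq}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:ineq}
There is an absolute constant $C$ such that, for every $0<\delta\le1/2$:
\begin{enumerate}
\item All finite-dimensional states with $\T(\rho,\sigma)\le\delta$ satisfy $\Delta(\rho,\sigma)\le c_*\delta\ln(1/\delta)+C\delta$.
\item There are states of dimension $O(1/\delta)$ with $\T(\rho,\sigma)\le\delta$ and $\Delta(\rho,\sigma)\ge c_*\delta\ln(1/\delta)-C\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
Mixing both states with a fraction $\ve$ of $I/N$ multiplies $\T$ and $\Delta$ by $1-\ve$. So we may assume that both have full rank.

For $z=x+\ii y=re^{\ii\gamma}$ in the upper half plane, let $C_z(a)\defeq(a-z)/(a-\overline z)$. This has modulus one for real $a$, and
\begin{equation}\label{eq:cayley}
|C_z(a)-C_z(b)|^2=\frac{4y^2(a-b)^2}{|a-z|^2|b-z|^2}.
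\end{equation}
We repeatedly use the elementary integral
\begin{equation}\label{eq:ray}
\int_0^\infty\frac{dr}{|a-re^{\ii\gamma}|^2}=\frac{\pi-\gamma}{a\sin\gamma}\le\frac\pi{a\sin\gamma}\qquad(a>0).
\end{equation}
Define
\[ G(\gamma)\defeq\int_0^\infty\norm{C_z(\rho)-C_z(\sigma)}_2^2\,dr,\qquad z=re^{\ii\gamma}. \]
The proof consists of three claims about $G$.

\begin{claim}\label{claim:rep}
$4\pi^2\Delta(\rho,\sigma)=\int_0^\pi G(\gamma)\,d\gamma/\sin\gamma$.
\end{claim}
\begin{proof}
The integral of \eqref{eq:cayley} over $x\in\mathbb R$ is $8\pi y(a-b)^2/((a-b)^2+4y^2)$. Its integral against $dy/y$ over $y>0$ is $2\pi^2|a-b|$. Now use Fact~\ref{fact:hs} and $dx\,dy/y=dr\,d\gamma/\sin\gamma$.
\end{proof}

\begin{claim}\label{claim:ends}
For all $\gamma$, $G(\gamma)\le16\pi\sin\gamma$. For $\gamma\ge\pi/4$, $G(\gamma)\le64\pi\delta\sin\gamma$.
\end{claim}
\begin{proof}
By \eqref{eq:cayley} and \eqref{eq:ray}, $\int_0^\infty|C_z(a)-C_z(0)|^2dr\le4\pi a\sin\gamma$. Comparing both $C_z(\rho)$ and $C_z(\sigma)$ with $C_z(0)I$ gives the first bound.

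If $\gamma\ge\pi/4$, then $|b-z|\ge r/\sqrt2$ for all $b\ge0$. Hence, for $a\ge b>0$,
\[ \int_0^\infty|C_z(a)-C_z(b)|^2dr\le8\pi\sin\gamma\,\frac{(a-b)^2}a\le32\pi\sin\gamma\,(\sqrt a-\sqrt b)^2 . \]
Facts~\ref{fact:hs} and~\ref{fact:ps} give the second bound.
\end{proof}

\begin{claim}\label{claim:middle}
For $0<\gamma\le\pi/4$, $G(\gamma)\le(8\pi\kappa+O(\sqrt\gamma))\,\delta$.
\end{claim}
\begin{proof}
Let $V=\rho-\sigma$, $\rho_s=\sigma+sV$ and $U_s=C_z(\rho_s)C_z(\sigma)^{-1}$. Differentiating $C_z(\rho_s)=I-2\ii y(\rho_s-\overline z)^{-1}$ gives
\[ \dot U_s=\ii\Gamma_sU_s,\qquad\Gamma_s=2y\,(\rho_s-\overline z)^{-1}V(\rho_s-z)^{-1}. \]
Split this Hermitian operator as $\Gamma_s=\Gamma'_s+\Gamma''_s$, where $\Gamma'_s=\Pi_s\Gamma_s\Pi_s$ and $\Pi_s=\one(\rho_s>r/2)$. Let $U'_s$ be the unitary path generated by $\Gamma'_s$. The derivative of $U_s'^\dagger U_s$ has norm $\norm{\Gamma''_s}_2$, so
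\begin{equation}\label{eq:split}
\norm{C_z(\rho)-C_z(\sigma)}_2=\norm{U_1-I}_2\le\norm{U'_1-I}_2+\int_0^1\norm{\Gamma''_s}_2\,ds .
\end{equation}

\emph{The first term.} For any $L$, splitting $V$ into its positive and negative parts gives $\norm{L^\dagger VL}_1\le\Tr(|V|LL^\dagger)$. Therefore
\[ \norm{\Gamma'_s}_1\le2\Tr\big(|V|\;y\,\Pi_s|\rho_s-z|^{-2}\big). \]
For every eigenvalue $a>0$ of $\rho_s$,
\[ \int_0^{2a}\frac{r\sin\gamma\,dr}{|a-re^{\ii\gamma}|^2}=\int_0^2\frac{r\sin\gamma\,dr}{(r-\cos\gamma)^2+\sin^2\gamma}\le\pi\cos\gamma+\frac{\sin\gamma}2\ln(5-4\cos\gamma)\le\pi+\gamma. \]
Since $\Tr|V|\le2\delta$, we obtain $\int_0^\infty\norm{\Gamma'_s}_1dr\le4(\pi+\gamma)\delta$. By Fact~\ref{fact:path},
\begin{equation}\label{eq:near}
\int_0^\infty\norm{U'_1-I}_2^2\,dr\le8\kappa(\pi+\gamma)\delta .
\end{equation}

\emph{The second term.} Work in an eigenbasis of $\rho_s$, with eigenvalues $c_u$. The $(u,v)$ entry of $\Gamma''_s$ vanishes unless $\min(c_u,c_v)\le r/2$, and in that case $|\min(c_u,c_v)-z|\ge r/2$. So its squared modulus is at most $16\sin^2\gamma\,|V_{uv}|^2/|\max(c_u,c_v)-z|^2$. By \eqref{eq:ray},
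\[ \int_0^\infty\norm{\Gamma''_s}_2^2\,dr\le32\pi\gamma\sum_{u,v}\frac{|V_{uv}|^2}{c_u+c_v}=32\pi\gamma\Tr(JV),\qquad J\defeq\int_0^\infty e^{-t\rho_s}Ve^{-t\rho_s}\,dt . \]
For $0<s<1$ we have $-\rho_s/(1-s)\le V\le\rho_s/s$, and hence $-\frac1{2(1-s)}I\le J\le\frac1{2s}I$. The positive and negative parts of $V$ each have trace at most $\delta$. Thus $\Tr(JV)\le\delta/(2s(1-s))$, and
\begin{equation}\label{eq:far}
\int_0^1\Big(\int_0^\infty\norm{\Gamma''_s}_2^2\,dr\Big)^{1/2}ds\le4\sqrt{\pi\gamma\delta}\int_0^1\frac{ds}{\sqrt{s(1-s)}}=4\pi\sqrt{\pi\gamma\delta}.
\end{equation}
Minkowski's inequality in $L^2(dr)$, applied to \eqref{eq:split} with \eqref{eq:near} and \eqref{eq:far}, gives
\[ \sqrt{G(\gamma)}\le\sqrt{8\kappa(\pi+\gamma)\delta}+4\pi\sqrt{\pi\gamma\delta}.\qedhere \]
\end{proof}

By Claim~\ref{claim:ends}, the ranges $\gamma\le\delta$ and $\gamma\ge\pi/4$ contribute $O(\delta)$ to the integral in Claim~\ref{claim:rep}. By Claim~\ref{claim:middle}, the remaining range contributes at most $8\pi\kappa\,\delta\ln(1/\delta)+O(\delta)$. Dividing by $4\pi^2$ proves part 1.
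\end{proof}

\begin{proof}[Proof of part 2]
Let $\xi=\theta_*/(2\pi)\in(0,1)$, so that $2\sin^2(\pi\xi)/\pi^2=c_*\xi$. Put
\[ p_m=\prod_{l=1}^m(1+\xi/l),\qquad q_m=\prod_{l=1}^m(1-\xi/l). \]
The sequence $p_m$ is increasing, and Euler's product for the sine gives $p_mq_m\ge\sin(\pi\xi)/(\pi\xi)$. On $\C^n$ define
\[ H_0=\sum_{i=0}^{n-1}i\kb i,\qquad H_1=H_0+\kb v,\qquad\langle i|v\rangle=\sqrt{\xi\,q_i\,p_{n-1-i}} . \]
Then
\[ \frac{\det(x-H_1)}{\det(x-H_0)}=1-\sum_i\frac{|\langle i|v\rangle|^2}{x-i}=\prod_{j=0}^{n-1}\frac{x-j-\xi}{x-j}, \]
because the last two expressions have the same residues and the same limit at infinity. So $H_1$ has eigenvalues $j+\xi$, with eigenvectors $\ket{h_j}$ say, and $\langle v|v\rangle=n\xi$.

The reciprocal of the displayed function equals $1+\sum_j|\langle h_j|v\rangle|^2/(x-j-\xi)$. Taking residues gives $|\langle h_j|v\rangle|^2=\xi\,p_j\,q_{n-1-j}$. Also $(j+\xi-i)\langle i|h_j\rangle=\langle i|v\rangle\langle v|h_j\rangle$. Consequently, for $j\ge i$,
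\[ |\langle i|h_j\rangle|^2=\frac{\xi^2\,(q_ip_j)\,(p_{n-1-i}\,q_{n-1-j})}{(j-i+\xi)^2}\ge\frac{\sin^2(\pi\xi)}{\pi^2(j-i+\xi)^2}. \]
Using $|t|=2\max(t,0)-t$ and $\Tr(H_1-H_0)=n\xi$, we get
\[ \sum_{i,j}|\langle i|h_j\rangle|^2\,|j+\xi-i|\ \ge\ c_*\xi\sum_{m=0}^{n-1}\frac{n-m}{m+1}-n\xi\ \ge\ n\xi\,(c_*\ln n-2). \]
Now take $\rho=(H_0\oplus H_1)/Z$ and $\sigma=(H_1\oplus H_0)/Z$, where $Z=n(n-1+\xi)$. These are states, with
\[ \T(\rho,\sigma)=\frac\xi{n-1+\xi},\qquad\Delta(\rho,\sigma)\ge\T(\rho,\sigma)\,(c_*\ln n-2). \]
For $n=1+\lceil\xi/\delta\rceil$ we have $\delta-O(\delta^2)\le\T(\rho,\sigma)\le\delta$ and $\ln n=\ln(1/\delta)+O(1)$. This proves part 2.
\end{proof}

\section{The optimal error of quantum correlated sampling}\label{sec:samp}

We first show that $\Delta$ controls the error on every individual pair of inputs.

\begin{theorem}\label{thm:pointwise}
Fix a dimension $N$.
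\begin{enumerate}
\item \textup{(\cite{AJMSY})} For every $\ve>0$ there is a sampler with $\dis(\rho,\sigma)\le3\Delta(\rho,\sigma)+\ve$ for all $\rho,\sigma$.
\item Every sampler satisfies, for all $\rho,\sigma$,
\[ \dis(\rho,\sigma)\ \ge\ \Delta(\rho,\sigma)-2\,\dis(\rho,\rho)^{1/2}-2\,\dis(\sigma,\sigma)^{1/4}. \]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
We recall the protocol and analysis of \cite{AJMSY}, with shared randomness in place of their auxiliary registers.

\begin{mdframed}
\textbf{Input:} Descriptions of $\rho$ (Alice) and $\sigma$ (Bob).

\smallskip\noindent
\textbf{Shared resources:} Copies of $\vket I/\sqrt N$, each with an independent uniform label $\lambda\in[0,1]$.
\begin{enumerate}
\item Alice tests her halves with $P_\lambda=\one(\rho>\lambda)$ and outputs the first one that passes.
\item Bob tests his halves with $\overline{Q_\lambda}$, where $Q_\lambda=\one(\sigma>\lambda)$, and outputs the first one that passes.
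\end{enumerate}
\end{mdframed}

The marginals are $\E P_\lambda=\rho$ and $\E\overline{Q_\lambda}=\overline\sigma$, and they stay exact when the number of copies is truncated. Let $M$ commute with $\rho$. The projector $\Pi=\sum_uM_u\otimes\overline{M_u}$ fixes $\vket{P_\lambda}$, so
\[ \Tr(P_\lambda Q_\lambda)=\vbra{P_\lambda}\Pi\vket{P_\lambda Q_\lambda}\le\norm{P_\lambda}_2\,\big\|\Pi\vket{P_\lambda Q_\lambda}\big\| . \]
Since $\E\norm{P_\lambda}_2^2=1$, the Cauchy--Schwarz inequality and Fact~\ref{fact:hs} give $\E\norm{\Pi\vket{P_\lambda Q_\lambda}}^2\ge(1-\Delta)^2$. By Fact~\ref{fact:reject}, the outcomes agree with probability at least $(1-\Delta)^2/(1+\Delta)\ge1-3\Delta$. The term $\ve$ pays for the truncation.
\end{proof}

Part 2 is the case of the next lemma in which $S$ contains all indices. The general case lets us work inside one block.

\begin{lemma}\label{lem:two}
Fix a sampler, states $\rho,\sigma$, and eigenbases for them. Let $S$ be a set of indices such that $\{\ket{a_i}\}_{i\in S}$ and $\{\ket{b_j}\}_{j\in S}$ span the same subspace, and such that $\sum_{i\in S}a_i=\sum_{j\in S}b_j=m$. Let Alice measure her output in a basis and Bob in the conjugate basis. Consider the event that Alice's outcome is in $S$ and Bob's outcome differs from hers. Denote its probability by
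\begin{itemize}
\item $\alpha$, for the inputs $(\rho,\rho)$ and the basis $\{\ket{a_i}\}$;
\item $\beta$, for the inputs $(\sigma,\sigma)$ and the basis $\{\ket{b_j}\}$;
\item $\zeta$, for the inputs $(\rho,\sigma)$ and the basis $\{\ket{a_i}\}$.
\end{itemize}
Then
\[ \zeta\ \ge\ \frac12\sum_{i,j\in S}w_{ij}|a_i-b_j|-2m^{1/2}\alpha^{1/2}-2m^{3/4}\beta^{1/4}. \]
\end{lemma}

\begin{proof}
By the Schmidt decomposition, we may take the shared state to be $\vket\Omega$ with $\Omega=\mathrm{diag}(s_u)\ge0$. For Hermitian $E,F$ define
\[ \langle E,F\rangle\defeq\Tr(\Omega E\Omega F)=\sum_{u,v}s_us_vE_{uv}F_{vu}. \]
This form is symmetric and positive semidefinite. Let $\mathcal A_\rho$ be the adjoint of Alice's channel, and let $\mathcal B_\sigma$ be the complex conjugate of the adjoint of Bob's channel. Both maps are unital and completely positive, and for Hermitian $X,Y$,
\[ \Tr\big(\tau_{\rho,\sigma}(X\otimes\overline Y)\big)=\langle\mathcal A_\rho(X),\mathcal B_\sigma(Y)\rangle . \]
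For $i,j\in S$ put
\[ E_i=\mathcal A_\rho(\kb{a_i}),\qquad F_j=\mathcal B_\sigma(\kb{b_j}),\qquad G_i=\mathcal B_\sigma(\kb{a_i}). \]
All sums over $i,j,j'$ below are over $S$. The marginal conditions and the definition of $\zeta$ give
\[ \langle E_i,I\rangle=a_i,\qquad\langle F_j,I\rangle=b_j,\qquad\sum_i\langle G_i,I\rangle=m,\qquad\sum_i\langle E_i,G_i\rangle=m-\zeta. \]

As in \cite{SV18,Vid21}, we compare $\vket\Omega$ with a mixture of maximally entangled states. Let $\Pi_\lambda=\one(\Omega^2>\lambda)$ and
\[ \langle E,F\rangle_0\defeq\int_0^\infty\Tr(\Pi_\lambda E\Pi_\lambda F)\,d\lambda=\sum_{u,v}\min(s_u,s_v)^2E_{uv}F_{vu}. \]
Note that $\langle E,I\rangle_0=\langle E,I\rangle$.

\begin{claim}\label{claim:flat}
We have $m-\zeta\le\sum_i\langle E_i,G_i\rangle_0+2\sqrt{\alpha m}$ and $\sum_j\langle F_j,I-F_j\rangle_0\le4\sqrt{\beta m}$.
\end{claim}
\begin{proof}
Since $s_us_v-\min(s_u,s_v)^2=|s_u-s_v|\min(s_u,s_v)$, the Cauchy--Schwarz inequality gives, for $0\le F\le I$,
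\begin{equation}\label{eq:compare}
|\langle E,F\rangle-\langle E,F\rangle_0|\le\norm{[\Omega,E]}_2\norm{\Omega F}_2\le\norm{[\Omega,E]}_2\sqrt{\langle F,I\rangle}.
\end{equation}
Next suppose that $0\le E,E'\le I$, that $\langle E,I\rangle=\langle E',I\rangle=p$, and that $\langle E,E'\rangle=p-e$. We have $2\langle E,E'\rangle\le\langle E,E\rangle+\langle E',E'\rangle$ and $\langle E',E'\rangle\le p$. Hence
\begin{equation}\label{eq:commute}
\langle E,E\rangle\ge p-2e,\qquad\norm{[\Omega,E]}_2^2=2\Tr(\Omega^2E^2)-2\langle E,E\rangle\le4e .
\end{equation}

Apply \eqref{eq:commute} to $E=E_i$ and $E'=\mathcal B_\rho(\kb{a_i})$. The deficits $e$ sum to $\alpha$, so $\sum_i\norm{[\Omega,E_i]}_2^2\le4\alpha$. With \eqref{eq:compare} and Cauchy--Schwarz, this gives the first bound.

Now apply \eqref{eq:commute} to $E=F_j$ and $E'=\mathcal A_\sigma(\kb{b_j})$. The deficits $e_j$ sum to $\beta\le m$. By \eqref{eq:compare} and \eqref{eq:commute}, $b_j-\langle F_j,F_j\rangle_0\le2e_j+2\sqrt{e_jb_j}$. Summing over $j$ gives the second bound.
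\end{proof}

\begin{claim}\label{claim:overlap}
$\sum_i\langle E_i,G_i\rangle_0\le\sum_{i,j}w_{ij}\min(a_i,b_j)+\big(m\sum_j\langle F_j,I-F_j\rangle_0\big)^{1/2}$.
\end{claim}
\begin{proof}
Write $\mathcal B_\sigma(Y)=W^\dagger(Y\otimes I)W$ with $W$ an isometry. Fix $\lambda$ and abbreviate $\Pi=\Pi_\lambda$. The projector $R=W\Pi W^\dagger$ has blocks $R_{jj'}=(\bra{b_j}\otimes I)R(\ket{b_{j'}}\otimes I)$, which satisfy
\[ 0\le R_{jj}\le I,\qquad\Tr R_{jj}=\Tr(\Pi F_j),\qquad\norm{R_{jj'}}_2^2=\Tr(\Pi F_j\Pi F_{j'}). \]
Let $O=\sum_{j\ne j'}\ket{b_j}\bra{b_{j'}}\otimes R_{jj'}$ and $O_i=(\bra{a_i}\otimes I)O(\ket{a_i}\otimes I)$. Then
\begin{equation}\label{eq:off}
\sum_i\norm{O_i}_2^2\le\norm O_2^2\le\sum_j\Tr\big(\Pi F_j\Pi(I-F_j)\big).
\end{equation}
Put $Z_i=(\bra{a_i}\otimes I)W\Pi$. Because $\ket{a_i}$ lies in the span of $\{\ket{b_j}\}_{j\in S}$,
\[ Z_i^\dagger Z_i=\Pi G_i\Pi,\qquad Z_iZ_i^\dagger=\sum_jw_{ij}R_{jj}+O_i . \]
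Let $Z_i=U_i|Z_i|$ be the polar decomposition, and let $\widetilde E_i=U_i\Pi E_i\Pi U_i^\dagger$. Then $0\le\widetilde E_i\le I$ and $\Tr\widetilde E_i\le\Tr(\Pi E_i)$. Therefore
\[ \Tr(\Pi E_i\Pi G_i)=\Tr(\widetilde E_iZ_iZ_i^\dagger)\le\sum_jw_{ij}\min\big\{\Tr(\Pi E_i),\Tr(\Pi F_j)\big\}+\sqrt{\Tr(\Pi E_i)}\,\norm{O_i}_2 . \]
Sum over $i$ and integrate over $\lambda$. The integral of the minimum is at most $\min(a_i,b_j)$. For the last term use Cauchy--Schwarz and \eqref{eq:off}.
\end{proof}

The two claims give
\[ m-\zeta\le\sum_{i,j}w_{ij}\min(a_i,b_j)+2m^{1/2}\alpha^{1/2}+2m^{3/4}\beta^{1/4}. \]
The matrix $(w_{ij})_{i,j\in S}$ is doubly stochastic, so the sum on the right equals $m-\frac12\sum_{i,j}w_{ij}|a_i-b_j|$. The lemma follows.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{thm:samp}
As $\delta\to0$,
\[ \Big(\frac{c_*}4-o(1)\Big)\,\delta\ln\frac1\delta\ \le\ \esamp(\delta)\ \le\ \big(3c_*+o(1)\big)\,\delta\ln\frac1\delta . \]
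\end{theorem}

\begin{proof}
The upper bound follows from the first parts of Theorems~\ref{thm:ineq} and~\ref{thm:pointwise}.

For the lower bound, let $\omega_0,\omega_1$ be the states in part 2 of Theorem~\ref{thm:ineq} for the distance $\delta^{1/4}$, and let $k=\lceil\delta^{-3/4}\rceil$. Form the states $\rho_x$ of Fact~\ref{fact:blocks}, with eigenbases assembled from fixed eigenbases of $\omega_0$ and $\omega_1$. Neighbouring strings give states at distance at most $\delta$.

Take a sampler in this dimension, and let $\ve$ be its worst error under the promise. We may assume that $\ve\le\delta\ln(1/\delta)$. Let $g(x,\ell)$ be the probability, on the inputs $(\rho_x,\rho_x)$ and in the eigenbasis of $\rho_x$, that Alice's outcome is in block $\ell$ and Bob's outcome differs from hers. Then $\sum_\ell g(x,\ell)\le\ve$.

Choose $x,y,\ell$ by Fact~\ref{fact:blocks}. Apply Lemma~\ref{lem:two} to $\rho_x$, $\rho_y$ and the indices of block $\ell$. Here $m=1/k$, $\alpha,\beta\le2\ve/k$ and $\zeta\le\ve$. Multiplying by $k$ gives
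\[ k\ve\ \ge\ \Delta(\omega_0,\omega_1)-2(2\ve)^{1/2}-2(2\ve)^{1/4}\ \ge\ \frac{c_*}4\,\delta^{1/4}\ln\frac1\delta-O\Big(\delta^{1/4}\ln^{1/4}\frac1\delta\Big). \]
Since $k=(1+o(1))\delta^{-3/4}$, this is the lower bound.
\end{proof}

\section{Sampling the canonical purification}\label{sec:pur}

For $\mathcal S'$ there is a trade-off between accuracy on equal inputs and accuracy on nearby inputs. The next theorem gives both sides of it.

\begin{theorem}\label{thm:pur}
Let $0<\eta\le1/400$.
\begin{enumerate}
\item In every dimension there is a protocol with $\err(\rho,\sigma)=O(\eta^2+\T(\rho,\sigma)/\eta)$ for all $\rho,\sigma$.
\item Let $\delta>0$ and $N=2\lceil100\eta/\delta\rceil$. Suppose that a protocol in dimension $N$ has $\err(\rho,\rho)\le\eta^2$ for all diagonal $\rho$. Then there are diagonal $\rho,\sigma$ with $\T(\rho,\sigma)\le\delta$ and
\[ \err(\rho,\sigma)\ge\frac{\delta}{200\,(\delta+100\eta)} . \]
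\end{enumerate}
Taking $\eta=\delta^{1/3}$ in both parts gives $\epur(\delta)=\Theta(\delta^{2/3})$ as $\delta\to0$.
\end{theorem}

Part 1 needs an estimate on a single scale, where no logarithm is lost.

\begin{lemma}\label{lem:weak}
For $a_i,b_j>0$ let $L_{ij}=\ln(a_i/b_j)$. For every $\eta>0$,
\[ \sum_{a_i,b_j>0}w_{ij}\sqrt{a_ib_j}\,\min\{1,L_{ij}^2/\eta^2\}\le7\,\T(\rho,\sigma)/\eta . \]
\end{lemma}
\begin{proof}
All sums are over pairs with $a_i,b_j>0$ and $a_i\ne b_j$. Define imaginary powers to be zero on the kernel, so that they are contractions. Then, for all real $t$,
\[ \sum w_{ij}(a_i-b_j)\sin(tL_{ij})=\operatorname{Im}\Tr\big(\rho^{\ii t}(\rho-\sigma)\sigma^{-\ii t}\big)\le2\T(\rho,\sigma). \]
Integrate from $0$ to $t$, and then average over $t\in[0,1/\eta]$. This gives
\[ \sum w_{ij}\,\frac{a_i-b_j}{L_{ij}}\Big(1-\frac{\sin(L_{ij}/\eta)}{L_{ij}/\eta}\Big)\le\frac{\T(\rho,\sigma)}\eta . \]
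The logarithmic mean $(a_i-b_j)/L_{ij}$ is at least $\sqrt{a_ib_j}$, and $1-\frac{\sin x}x\ge\frac17\min\{1,x^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pur}, part 1]
For $0<a\le1$ write $\ln(1/a)/\eta=n+u$, with $n\ge0$ an integer and $0\le u<1$. Define
\[ \ket{\phi_a}=\cos\frac{\pi u}2\,\ket n+\sin\frac{\pi u}2\,\ket{n+1},\qquad\ket{\phi_0}=0,\qquad D=\sum_{n\ge0}e^{-n\eta/2}\kb n . \]
As a function of $\ln a$, the unit vector $\ket{\phi_a}$ is continuous and moves with speed $\pi/(2\eta)$. For $a,b>0$ we thus have
\begin{equation}\label{eq:phi}
\big\|(D-\sqrt a)\ket{\phi_a}\big\|\le\eta\sqrt a,\qquad1-\langle\phi_a|\phi_b\rangle^2\le\min\Big\{1,\frac{\pi^2\ln^2(a/b)}{4\eta^2}\Big\}.
\end{equation}
Let $K_\rho=\sum_i\kb{a_i}\otimes\bra{\phi_{a_i}}$, which is a partial isometry.

\begin{mdframed}
\textbf{Input:} Descriptions of $\rho$ (Alice) and $\sigma$ (Bob).

\smallskip\noindent
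\textbf{Shared resources:} Copies of $\vket\Omega/\norm\Omega_2$, where $\Omega=I_N\otimes D$.
\begin{enumerate}
\item Alice tests her halves with $P=K_\rho^\dagger K_\rho$. She applies $K_\rho$ to the first one that passes and outputs the result.
\item Bob does the same with $\overline Q$ and $\overline{K_\sigma}$, where $Q=K_\sigma^\dagger K_\sigma$.
\end{enumerate}
\end{mdframed}

Let $Y_\rho=K_\rho^\dagger\sqrt\rho\,K_\rho$, $\mu=\norm{Y_\rho-Y_\sigma}_2$ and $X=K_\rho\Omega K_\sigma^\dagger$.

\begin{claim}\label{claim:smooth}
We have $\mu^2=O(\T(\rho,\sigma)/\eta)$, $\norm{P\Omega-\Omega Q}_2\le2\eta+\mu$, and $\norm{X-\sqrt\rho}_2\le\eta+\mu$.
\end{claim}
\begin{proof}
Put $c_{ij}=\langle\phi_{a_i}|\phi_{b_j}\rangle\in[0,1]$. Then
\[ \mu^2=\sum_{i,j}w_{ij}\big(a_i+b_j-2\sqrt{a_ib_j}\,c_{ij}^2\big)=\norm{\sqrt\rho-\sqrt\sigma}_2^2+2\sum_{i,j}w_{ij}\sqrt{a_ib_j}\,(1-c_{ij}^2). \]
The first bound follows from Fact~\ref{fact:ps}, \eqref{eq:phi} and Lemma~\ref{lem:weak}.

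By \eqref{eq:phi}, $\norm{P\Omega-Y_\rho}_2\le\eta$ and $\norm{\Omega Q-Y_\sigma}_2\le\eta$. This gives the second bound.

Multiplying $P\Omega-Y_\rho$ by $K_\rho$ on the left and $K_\sigma^\dagger$ on the right gives $\norm{X-\sqrt\rho K_\rho K_\sigma^\dagger}_2\le\eta$. Moreover,
\[ \norm{\sqrt\rho K_\rho K_\sigma^\dagger-\sqrt\rho}_2^2=\sum_{i,j}w_{ij}\,a_i(1-c_{ij})^2\le\mu^2, \]
because $a(1-c)^2\le a(1-c^4)\le a+b-2\sqrt{ab}\,c^2$ for $c\in[0,1]$. This gives the third bound.
\end{proof}

If $\eta+\mu>1/2$, then $\err(\rho,\sigma)=O(\eta^2+\mu^2)$ trivially. Otherwise $\norm X_2\ge1/2$. The component of $X$ orthogonal to $\sqrt\rho$ has norm at most $\norm{X-\sqrt\rho}_2$, so Fact~\ref{fact:reject} yields
\[ \err(\rho,\sigma)\le\frac{\norm{X-\sqrt\rho}_2^2+\norm{P\Omega-\Omega Q}_2^2}{\norm X_2^2}=O(\eta^2+\mu^2). \]
By Claim~\ref{claim:smooth} this is the stated bound. We truncate to finite resources at an additional cost of at most $\eta^2$.
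\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pur}, part 2]
Let $t=100\eta\le1/4$ and $k=\lceil t/\delta\rceil$. Form the states $\rho_x$ of Fact~\ref{fact:blocks} from
\[ \omega_0=\mathrm{diag}\big(\tfrac12,\tfrac12\big),\qquad\omega_1=\mathrm{diag}\big(\tfrac12+t,\tfrac12-t\big). \]
Neighbouring strings give states at distance $t/k\le\delta$. Write $\tau_{x,y}$ for $\tau_{\rho_x,\rho_y}$ and $\ket{\psi_x}$ for $\vket{\sqrt{\rho_x}}$.

Let $e_\ell=\ket{\ell,0}\bra{\ell,1}$, and let $\Pi_\ell=e_\ell^\dagger e_\ell+e_\ell e_\ell^\dagger$ be the projector onto block $\ell$. Put $p_0=1$ and $p_1=p=\sqrt{(1-2t)/(1+2t)}$. Both of the operators
\[ D_{x,\ell}=e_\ell\otimes I-p_{x_\ell}\,I\otimes e_\ell^\dagger,\qquad D'_{x,\ell}=p_{x_\ell}\,e_\ell^\dagger\otimes I-I\otimes e_\ell \]
annihilate $\ket{\psi_x}$. Also
\[ H_{x,\ell}\defeq D_{x,\ell}^\dagger D_{x,\ell}+D_{x,\ell}'^\dagger D'_{x,\ell}\le2(\Pi_\ell\otimes I+I\otimes\Pi_\ell). \]
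So $\sum_\ell H_{x,\ell}$ is at most $4I$ and annihilates $\ket{\psi_x}$, whence $\sum_\ell H_{x,\ell}\le4(I-\kb{\psi_x})$. Define
\[ h(x,\ell)=\Tr(\tau_{x,x}H_{x,\ell}),\qquad m(x,\ell)=\Tr\big(\tau_{x,x}(\Pi_\ell\otimes I+I\otimes\Pi_\ell)\big). \]
Then $\sum_\ell h(x,\ell)\le4\eta^2$ and $\sum_\ell m(x,\ell)=2$. Apply Fact~\ref{fact:blocks} to $g=h/(4\eta^2)+m/2$. We obtain neighbours $x,y$, with $x_\ell=1$ and $y_\ell=0$, such that
\begin{equation}\label{eq:edge}
h(x,\ell),\,h(y,\ell)\le16\eta^2/k,\qquad m(x,\ell),\,m(y,\ell)\le8/k .
\end{equation}
The next claim says that the inputs $(\rho_x,\rho_y)$ leave little coherence in block $\ell$.

\begin{claim}\label{claim:coherence}
The number $z\defeq\Tr(\tau_{x,y}(e_\ell\otimes e_\ell))$ satisfies $|z|\le0.18/k$.
\end{claim}
\begin{proof}
Let $\chi$ be the shared unit vector. Let $X$ and $X'$ be the images of $e_\ell$ under the adjoints of Alice's channels for $\rho_x$ and $\rho_y$. Let $Y$ and $Y'$ be the images of $e_\ell^\dagger$ under the adjoints of Bob's channels for $\rho_x$ and $\rho_y$. Alice's operators and their adjoints commute with Bob's.

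By Fact~\ref{fact:ks} and \eqref{eq:edge}, each of the vectors
\[ (X-pY)\chi,\qquad(pX^\dagger-Y^\dagger)\chi,\qquad(X'-Y')\chi,\qquad(X'^\dagger-Y'^\dagger)\chi \]
has norm at most $4\eta/\sqrt k$. For the same reason, each of $X,X',Y,Y'$ and their adjoints maps $\chi$ to a vector of norm at most $3/\sqrt k$. Commutation gives
\[ z=\langle Y'\chi,X\chi\rangle=\langle X^\dagger\chi,Y'^\dagger\chi\rangle,\qquad z'\defeq\langle X'\chi,Y\chi\rangle=\langle Y^\dagger\chi,X'^\dagger\chi\rangle . \]
Comparing the first expressions for $z$ and $z'$ gives $|z-pz'|\le24\eta/k$. Comparing the second expressions gives $|pz-z'|\le24\eta/k$. Hence $(1-p^2)|z|\le48\eta/k$. The claim follows because $1-p^2=4t/(1+2t)\ge800\eta/3$.
\end{proof}

In the target state, on the other hand,
\[ \bra{\psi_x}e_\ell\otimes e_\ell\ket{\psi_x}=\frac{\sqrt{1/4-t^2}}k\ge\frac{0.43}k . \]
Let $\ve=\err(\rho_x,\rho_y)$. A purification of $\tau_{x,y}$ is within distance $\sqrt{2\ve}$ of $\ket{\psi_x}\otimes\ket\varphi$ for some unit vector $\ket\varphi$. The contraction $e_\ell\otimes e_\ell$ and its adjoint map $\ket{\psi_x}$ to vectors of norm at most $1/\sqrt k$. With Claim~\ref{claim:coherence}, this gives
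\[ \frac{0.25}k\le\big|z-\bra{\psi_x}e_\ell\otimes e_\ell\ket{\psi_x}\big|\le2\sqrt{\frac{2\ve}k}+2\ve . \]
This forces $\sqrt{2k\ve}\ge0.1$, that is, $\ve\ge1/(200k)$. Since $k\le(\delta+100\eta)/\delta$, part 2 follows.
\end{proof}

\begin{remark}\label{rem:tuning}
The sampler of Theorem~\ref{thm:pointwise} can be made arbitrarily accurate on equal inputs while it keeps its guarantee at every distance. Nothing similar is possible for $\mathcal S'$. Take $\eta=\delta\le1/400$ in part 2. In dimension $200$, a protocol with error at most $\delta^2$ on equal inputs then has error at least $1/20200$ on some pair at distance at most $\delta$, however small $\delta$ is.
\end{remark}

\section{Conclusion and open questions}\label{sec:concl}

At distance $\delta$, the best dimension-independent error of correlated sampling is of order $\delta$ for probability distributions. We have shown that it is of order $\delta\log(1/\delta)$ for the quantum task $\mathcal S$, and of order $\delta^{2/3}$ when the canonical purification is required. In particular the protocol of \cite{AJMSY} is optimal for $\mathcal S$ up to a constant factor, and its error is almost quadratically smaller than the bound stated for it. We leave the following questions open.

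\begin{enumerate}
\item Does $\esamp(\delta)/(\delta\ln(1/\delta))$ converge, and to what value? Theorem~\ref{thm:samp} only confines its limit points to $[c_*/4,\,3c_*]$.
\item Can the factor $3$ in Theorem~\ref{thm:pointwise} be lowered to the classical value $2$?
\item How many bits of communication are needed to bring the error of $\mathcal S$ or $\mathcal S'$ down to $O(\delta)$?
\end{enumerate}

\end{document}
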